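\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathbb V}
\newcommand{\rmd}{\mathrm d}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sh}{\mathsf h}
\newcommand{\sv}{\mathsf v}
\newcommand{\one}{\mathbf 1}
\setlist[enumerate]{label=(\roman*)}

\title{Importance-Weighted Variational Inference with Estimated Likelihoods: Sharp Limits on Posterior Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
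\maketitle

\begin{abstract}
Daudel, Tran and Zhang (2026) design score-function gradient estimators for the VR-IWAE bound that vanish at the posterior. They apply them to particle filter likelihood estimates while annealing the tempering parameter $\alpha$ to zero. We determine how accurately importance-weighted variational inference can recover the posterior when the likelihood is estimated. For $\alpha=0$, the maximizer generally converges to the wrong density as the number of samples $N$ grows. The best tuning is $\alpha\asymp N^{-1/2}$, with error of order $N^{-1/2}$. We then consider all smooth scale-equivariant objectives of $N$ weights and show that none is exact. For noise with $k$ moments, the smallest worst-case error of the stationary points of a monotone objective is of order $(N\log N)^{1-k}$. It rises to $N^{1-k}/\Delta$ if the variational gap must be at most $\Delta\ll1/\log N$, and it is $e^{-\Theta(N)}$ for bounded noise. A new family of concave variational bounds attains all three rates. Its most accurate member needs no tuning and has a gradient estimator with signal-to-noise ratio of order at least $\sqrt N$.
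\end{abstract}

\noindent\textbf{Keywords:} Pseudo-marginal methods $\cdot$ Importance-weighted bounds $\cdot$ Minimax rates $\cdot$ Score-function gradients

\section{Introduction}

Many models have a likelihood that cannot be evaluated but can be estimated without bias, for instance by a particle filter. Pseudo-marginal MCMC targets the exact posterior with any nonnegative estimator of this kind \citep{AR09}. Variational inference (VI) is cheaper but lacks this property. \citet{TNK17} insert the estimator into the evidence lower bound (ELBO), and must hold the noise level constant over the latent space to recover the usual objective. \citet{HXW22} remove the bias with a randomized multilevel scheme, which applies to sample-mean estimators and uses an unbounded number of simulations.

Importance weighting looks like a simpler remedy. The IWAE bound \citep{BGS16} averages $N$ weights before taking a logarithm, so it becomes tight whether or not the weights are noisy. The VR-IWAE bound \citep{DBSD23} also tempers the weights through a parameter $\alpha\in[0,1)$. Building on \citet{MR16} and \citet{LDCW20}, \citet{DTZ26} construct score-function gradient estimators for this bound with two properties: their signal-to-noise ratio (SNR) grows like $\sqrt N$, and with exact weights they vanish at the posterior. Their application to state-space models uses particle filter weights and anneals $\alpha$ to zero.

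We ask how much of the second property can survive likelihood noise. The obstacle lies in the mean of the gradient, which no control variate can change. We therefore let the objective itself vary, and find the best posterior accuracy available from $N$ noisy weights.

Section~\ref{sec:bg} fixes the setting. Section~\ref{sec:vr} locates the maximizer of the VR-IWAE bound. Under nondegeneracy conditions, it converges to the posterior if and only if $\alpha\to0$ and $N\alpha\to\infty$. Annealing should therefore stop at $\alpha\asymp N^{-1/2}$, and we compute the leading term of the remaining error.

Section~\ref{sec:lower} contains the lower bounds. They show that no scale-equivariant objective is exact and quantify the unavoidable error. They also show that, past a certain point, tightening a monotone bound forces a larger error. Section~\ref{sec:upper} matches each lower bound. The construction writes the IWAE bound as an expected maximum of Gumbel-perturbed log-weights and replaces the Gumbel variables by Gamma variables. Section~\ref{sec:ex} works out two examples and Section~\ref{sec:ccl} concludes. All proofs are in the appendix.

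\section{Background}\label{sec:bg}

Let $p(x,z)$ be a joint density, with $x$ fixed and $z$ in a measure space $(\mathsf Z,\nu)$. Write $\pi=p(\cdot|x)$, assumed positive, and $\pi(h)=\int h\pi\,\rmd\nu$. At a point $z$ we observe $p(x,z)\xi$, where the noise $\xi>0$ satisfies $\E(\xi|z)=1$ and its law may depend on $z$. A \emph{model} consists of $p$ and these noise laws. Drawing $z\sim q$ gives the weight
\[
W=p(x)\,r(z)\,\xi,\qquad r=\pi/q,
\]
whose law we denote by $P_q$. With i.i.d.\ copies $W_1,\dots,W_N$, the VR-IWAE bound is
\begin{equation}\label{eq:vr}
\ell_N^{(\alpha)}(q)=\frac1{1-\alpha}\,\E\log\Big(\frac1N\sum_{i=1}^NW_i^{1-\alpha}\Big),\qquad\alpha\in[0,1).
\end{equation}
It is the IWAE bound when $\alpha=0$ and the ELBO when $N=1$.

More generally, an \emph{objective} is a symmetric $C^1$ function $F:(0,\infty)^N\to\mathbb R$ with $F(1,\dots,1)=0$ and
\begin{equation}\label{eq:equi}
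F(cw_1,\dots,cw_N)=F(w_1,\dots,w_N)+\log c,\qquad c>0.
\end{equation}
We set $\Phi(P)=\int F\,\rmd P^{\otimes N}$ and $\ell_F(q)=\Phi(P_q)$. Condition \eqref{eq:equi} says that $\ell_F$ responds to a rescaling of $p$ as $\log p(x)$ does. Gradients are then free of the unknown normalizing constant, and we may take $p(x)=1$. We call $F$ \emph{monotone} if it is nondecreasing in each weight. The bounds \eqref{eq:vr} come from monotone objectives.

To isolate the effect of the noise, we optimize over the set $\cQ$ of all densities $q$ for which $\log r$ is bounded. This set contains $\pi$. On a finite space it is the softmax family. We measure errors by $\TV(q,\pi)=\frac12\int|q-\pi|\,\rmd\nu$ or by the relative error $\|r-1\|_\infty\ge2\,\TV(q,\pi)$.

\section{Importance-weighted VI with Noisy Weights}

Fix $M>1$. For $1<k<\infty$, let $\cK_k$ be the set of laws on $(0,\infty)$ with $\E\xi=1$, $\E\xi^k\le M$ and $\E\xi^{-1}\le M$. Let $\cK_\infty$ be the set of laws on $[1/M,M]$ with mean one. Our assumption is the following.
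\begin{itemize}[leftmargin=3.5em]
\item[$(\mathsf A_k)$] For every $z$, the law of $\xi$ given $z$ belongs to $\cK_k$.
\end{itemize}
Unless stated otherwise, $c$, $C$, $N_0$ and implied constants are positive, depend only on $(k,M)$, and may change from line to line. Statements about $z$ hold $\nu$-almost everywhere.

For a law $P$ and i.i.d.\ $W_2,\dots,W_N\sim P$, define
\begin{equation}\label{eq:psi}
f_P(w)=N\,\E F(w,W_2,\dots,W_N),\qquad\Psi_P(w)=f_P(w)-wf_P'(w).
\end{equation}
Let $h$ be bounded with $\E_qh=0$. Replacing $q$ by $(1+th)q$ multiplies the density of each sample by $1+th$ and divides its weight by $1+th$. Hence
\begin{equation}\label{eq:grad}
\frac{\rmd}{\rmd t}\,\ell_F\big((1+th)q\big)\Big|_{t=0}=\E\big(h(z)\Psi_{P_q}(W)\big).
\end{equation}
We use this formula in two cases, and dominated convergence applies in both. In the first, $P_q$ has compact support in $(0,\infty)$. In the second, $F$ is monotone and $\E|\log W|<\infty$. Indeed, \eqref{eq:equi} gives $\sum_iw_i\partial_iF=1$, so a monotone $F$ satisfies $0\le w_i\partial_iF\le1$ and $|F(w)|\le\max_i|\log w_i|$.

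We call $q$ \emph{stationary} if \eqref{eq:grad} vanishes for all $h$, that is, if $\E(\Psi_{P_q}(W)|z)$ is constant. These are the equilibria of stochastic gradient ascent with any unbiased gradient estimator.

\subsection{Asymptotics for the Maximizer of the VR-IWAE Bound}\label{sec:vr}

The noise enters through
\[
\mu_\gamma(z)=\E(\xi^\gamma|z)^{1/\gamma},\qquad\sh(z)=\E(\xi\log\xi|z),\qquad\sv(z)=\V(\xi|z),
\]
with $\mu_0(z)=\exp\E(\log\xi|z)$. Write $\tilde\sh=\sh-\pi(\sh)$ and $\tilde\sv=\sv-\pi(\sv)$.

\begin{thm}\label{thm:vr}
Assume $(\mathsf A_3)$. For $N\ge N_0$ and all $\alpha\in[0,1)$, the bound $\ell_N^{(\alpha)}$ has a unique stationary point $q_{N,\alpha}\in\cQ$, which is its maximizer. The following hold, with remainders uniform in $z$.
\begin{enumerate}
\item $q_{N,0}/\pi=\mu_2/\pi(\mu_2)+O(1/N)$.
\item For $\alpha>0$, $q_{N,\alpha}/\pi=\mu_{1-\alpha}/\pi(\mu_{1-\alpha})+O(1/(N\alpha))$.
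\item If $\alpha\to0$ and $N\alpha\to\infty$, then
\[
\frac{q_{N,\alpha}}\pi=1+\frac{\tilde\sv}{2N\alpha}-\alpha\tilde\sh+o\Big(\alpha+\frac1{N\alpha}\Big).
\]
\item Suppose that $\sh$, $\sv$ and each $\mu_\gamma$ with $\gamma\in[0,1)$ are nonconstant. Then $\TV(q_{N,\alpha_N},\pi)\to0$ if and only if $\alpha_N\to0$ and $N\alpha_N\to\infty$. Moreover,
\begin{equation}\label{eq:const}
\lim_{N\to\infty}\sqrt N\inf_{\alpha\in[0,1)}\TV(q_{N,\alpha},\pi)=\frac12\min_{t>0}\pi\Big(\Big|\frac{\tilde\sv}{2t}-t\tilde\sh\Big|\Big).
\end{equation}
\end{enumerate}
\end{thm}

See Appendix~\ref{app:vr} for the proof. The limit in (i) is the proposal that minimizes the variance of the evidence estimator in noisy importance sampling \citep{LMRD22}. It equals $\pi$ only when $\sv$ is constant. Part (iii) shows two competing effects: tempering moves mass away from noisy regions, while reducing the variance of the weights moves mass towards them. The limit in \eqref{eq:const} is positive unless $\tilde\sv$ is a positive multiple of $\tilde\sh$. Section~\ref{sec:ex} shows that it can be positive for arbitrarily mild bounded noise.

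\subsection{Lower Bounds for General Objectives}\label{sec:lower}

Let $\Err_k(F)$ be the supremum of $\TV(q,\pi)$ over all models satisfying $(\mathsf A_k)$ and all stationary points $q\in\cQ$ of $\ell_F$. Let
\[
\Gap_k(F)=\sup_{P\in\cK_k}|\Phi(P)|,
\]
which is the worst value of $|\log p(x)-\ell_F(\pi)|$ over these models. Our first lower bound requires neither monotonicity nor that $\ell_F\le\log p(x)$.

\begin{thm}\label{thm:exp}
Let $N\ge1$ and let $F$ be any objective.
\begin{enumerate}
\item There is a model with $|\mathsf Z|=2$ satisfying $(\mathsf A_\infty)$ in which $\pi$ is not stationary.
\item $\Err_\infty(F)\ge e^{-CN}$.
\end{enumerate}
\end{thm}

In the model of part (i), every unbiased gradient estimator has nonzero mean at the posterior. Thus no choice of objective and control variate gives an estimator that vanishes at the posterior for all noise laws. For unbounded noise and monotone objectives, the error is much larger.

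\begin{thm}\label{thm:poly}
Let $1<k<\infty$ and $N\ge N_0$, and let $F$ be a monotone objective.
\begin{enumerate}
\item $\Err_k(F)\ge c\,(N\log N)^{1-k}$.
\item If $\Gap_k(F)\le\Delta$ with $0<\Delta\le c/\log N$, then $\Err_k(F)\ge c\min(1,N^{1-k}/\Delta)$.
\end{enumerate}
\end{thm}

Take $k=2$ in (ii). A monotone objective whose worst-case gap has the order $1/N$ familiar from the IWAE bound \citep{DS18} has a worst-case error bounded away from zero. The failure in Theorem~\ref{thm:vr}(i) is therefore forced by tightness. This differs from the effect found by \citet{RKL18}, which concerns gradient variance and can be removed by control variates.

The quantity $\Err_k$ refers to the worst stationary point. Under either of two forms of concavity, both satisfied by \eqref{eq:vr}, the bounds also apply to maximizers.

\begin{prop}\label{prop:max}
The lower bounds on $\Err_k(F)$ in Theorems~\ref{thm:exp} and~\ref{thm:poly} remain valid if only models with $|\mathsf Z|=2$ are allowed. If $\ell_F$ is concave in $q$, the stationary points involved are global maximizers. If $F$ is strictly concave in each weight separately, then for each bound there is a model with $|\mathsf Z|=3$ satisfying $(\mathsf A_k)$ in which every stationary point has $\|r-1\|_\infty$ at least that large.
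\end{prop}

These three results are proved in Appendix~\ref{app:lower}. A duality argument shows that a small error forces $\Psi_P$ to be nearly affine, so that $f_P$ nearly lies in the span of $1$, $w$ and $w\log w$. This step is akin to the characterization of losses that elicit a mean \citep{Sav71}. For Theorem~\ref{thm:exp}, we combine it with the classical fact that $\Phi$ is a polynomial in $P$ \citep{Hal46}. For Theorem~\ref{thm:poly}, we show that monotonicity prevents $f_P$ from keeping this form beyond $w\asymp N\log N$.

\subsection{Attaining the Lower Bounds}\label{sec:upper}

Let $V_1,\dots,V_N$ be i.i.d.\ positive variables with distribution function $G$, and set
\begin{equation}\label{eq:FG}
F^G(w)=\E\log\max_i\frac{w_i}{V_i}-\E\log\max_i\frac1{V_i}.
\end{equation}
The choice $G(y)=1-\exp(-y^{1-\alpha})$ gives \eqref{eq:vr}; this is the Gumbel-max identity \citep[see][]{BTGW17}. Uniform $V_i$ give the keys of priority sampling \citep{DLT07}. Up to an additive constant, $f_P$ is a mixture of the functions $w\mapsto G(tw)$, so we want $G$ to lie in the span of $y$ and $y\log y$ near zero. For $\lambda\in(0,1]$, take
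\[
G_\lambda(y)=y-\lambda y\log y\quad(0<y\le1),\qquad G_\lambda(y)=1\quad(y\ge1),
\]
and write $F_\lambda=F^{G_\lambda}$. When $\lambda=1$, the variables $\Gamma_i=-\log V_i$ follow the $\mathrm{Gamma}(2,1)$ law, and we obtain the \emph{Gamma-max bound}
\begin{equation}\label{eq:gamma}
\ell_{F_1}(q)=\E\max_i(\log W_i+\Gamma_i)-\E\max_i\Gamma_i .
\end{equation}
Set $N_\lambda=N(1+\lambda\log N)$.

\begin{thm}\label{thm:upper}
Assume $(\mathsf A_k)$ with $1<k\le\infty$, and let $\lambda\in(0,1]$ and $N\ge N_0$.
\begin{enumerate}
\item $F_\lambda$ is a monotone objective, strictly concave in each weight. The function $\ell_{F_\lambda}$ is strictly concave on $\cQ$ and is at most $\log p(x)$.
\item Let $\varepsilon=C\lambda^{-1}N_\lambda^{1-k}$ if $k<\infty$, and $\varepsilon=\lambda^{-1}e^{-cN}$ if $k=\infty$. If $\varepsilon\le1/4$, then $\ell_{F_\lambda}$ has a unique stationary point $q\in\cQ$. It is the maximizer, and $\|\pi/q-1\|_\infty\le\varepsilon$.
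\item If $k<\infty$, then $\Gap_k(F_\lambda)\le C\big(\lambda/(1+\lambda\log N)+N^{1-k}\big)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:upper}. Taking $\lambda=1$, or $\lambda$ equal to a small multiple of $\Delta$, matches Theorems~\ref{thm:exp} and~\ref{thm:poly}.

\begin{cor}\label{cor}
Let $1<k<\infty$, $N\ge N_0$ and $CN^{1-k}\le\Delta\le c/\log N$. Then
\begin{align*}
\inf\{\Err_k(F):F\text{ monotone}\}&\asymp(N\log N)^{1-k},\\
\inf\{\Err_k(F):F\text{ monotone},\ \Gap_k(F)\le\Delta\}&\asymp N^{1-k}/\Delta,\\
\inf\{\Err_\infty(F):F\text{ any objective}\}&=e^{-\Theta(N)}.
\end{align*}
The bound \eqref{eq:gamma} attains the first and third rates for all $k$ and $M$.
\end{cor}

The Gamma-max bound also keeps the two gradient properties obtained by \citet{DTZ26}. Let $q_\phi$ be a parametric family of positive densities, let $\psi$ be a coordinate of $\phi$, and write $s=\partial_\psi\log q_\phi(z)$. Assume that differentiation under the integral sign is allowed, so that $\E s=0$ and $\partial_\psi\ell_{F_1}(q_\phi)=\E(s\Psi_{P_{q_\phi}}(W))$. Define
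\[
\hat g_N=\sum_{i=1}^Ns_i(d_i-c_N),\qquad d_i=\int_0^\infty\min(tW_i,1)\prod_{j\ne i}\big(1-G_1(tW_j)\big)\frac{\rmd t}t,
\]
where $c_N=\int_0^1(1-G_1(t))^{N-1}\rmd t$. This is the analogue of the zero per-sample baseline of \citet{LDCW20}, with the zero-variance correction of \citet{DTZ26}.

\begin{prop}\label{prop:snr}
Assume $\E(W^2+W^{-1}+s^2+s^2W^2)<\infty$ and $N\ge2$. Then $\hat g_N$ is unbiased for $\partial_\psi\ell_{F_1}(q_\phi)$, and it is zero whenever all weights are equal. If $\pi(s)\neq0$, then
\[
\liminf_{N\to\infty}\frac1{\sqrt N}\,\frac{|\E\hat g_N|}{\sqrt{\V(\hat g_N)}}>0.
\]
\end{prop}

The proof, also in Appendix~\ref{app:upper}, shows that $\E\hat g_N$ is a positive multiple of $\E(s\min(W,\tau))$, where $\tau$ is an independent random level of order $N\log N$. The gradient of \eqref{eq:gamma} is thus a truncated importance sampling version \citep{Ion08} of $\pi(s)=-\partial_\psi\mathrm{KL}(\pi\|q_\phi)$, the direction targeted by reweighted wake-sleep \citep{BB15}. Below the truncation level it is linear in $W$, so the noise averages out.

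\subsection{Discussion}

With exact weights, every VR-IWAE bound is maximized over $\cQ$ at the posterior. With noisy weights, tightness and posterior accuracy conflict. By Theorem~\ref{thm:poly}(ii), any monotone objective that attains the rate $(N\log N)^{1-k}$ has a gap of order at least $1/\log N$. The slow tightening of \eqref{eq:gamma} is therefore necessary. One can still fit $q$ with \eqref{eq:gamma} and then estimate the evidence with the IWAE bound.

Our results concern $q$ itself. They do not contradict the theorems of \citet{DTZ26}, which assume exact weights, and they do not invalidate the importance resampling step that ends their experiment. The lower bounds cover objectives of $N$ i.i.d.\ weights that satisfy \eqref{eq:equi}. They do not cover updates that are not gradients of such an objective, or schemes that adapt the number of simulations at each $z$.

\section{Examples}\label{sec:ex}

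\subsection{Log-normal Noise}

A standard model for particle filter noise is $\log\xi\,|\,z\sim\mathcal N(-\sigma^2(z)/2,\sigma^2(z))$ \citep{PSGK12}. If $\sigma^2$ is bounded, then $(\mathsf A_k)$ holds for each finite $k$ and a suitable $M$. Here $\mu_\gamma=e^{(\gamma-1)\sigma^2/2}$, $\sh=\sigma^2/2$ and $\sv=e^{\sigma^2}-1$. Suppose that the law of $\sigma^2(z)$ under $\pi$ is not carried by two points. The exponential function is strictly convex, so $\sv$ is not affine in $\sh$ and the limit \eqref{eq:const} is positive. This gives the following comparison, in which the first row is the known behavior of the ELBO.
\begin{center}
\begin{tabular}{lll}
\toprule
Bound & Limit of the maximizer & Error in $\TV$\\
\midrule
ELBO & $\propto\pi e^{-\sigma^2/2}$ & $\Theta(1)$\\
VR-IWAE, fixed $\alpha>0$ & $\propto\pi e^{-\alpha\sigma^2/2}$ & $\Theta(1)$\\
IWAE & $\propto\pi e^{+\sigma^2/2}$ & $\Theta(1)$\\
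VR-IWAE, best $\alpha$ & $\pi$ & $\Theta(N^{-1/2})$\\
Gamma-max & $\pi$ & $O(N^{-j})$ for every $j$\\
\bottomrule
\end{tabular}
\end{center}
Annealing from the ELBO to the IWAE bound thus reverses the sign of the tilt and leaves its size unchanged.

\subsection{Bounded Noise}

Let $\mathsf Z$ have three points, and let $\xi=1\pm\delta_z$ with equal probabilities, where the $\delta_z\in(0,1-1/M)$ are distinct. Then $(\mathsf A_\infty)$ holds, $\sv=\delta_z^2$ and $\sh=\sum_{j\ge1}\sv^j/(2j(2j-1))$. For $\gamma<1$, $\mu_\gamma$ is strictly decreasing in $\delta_z$. Since $\sh$ is strictly convex in $\sv$, the limit \eqref{eq:const} is again positive. In this fixed model, the best VR-IWAE bound has error $\Theta(N^{-1/2})$, while the Gamma-max bound has error at most $e^{-cN}$ for large $N$.

\section{Conclusion}\label{sec:ccl}

No scale-equivariant objective of $N$ weights is exact for all unbiased likelihood estimators. Corollary~\ref{cor} gives the optimal rates at which exactness can be approached, and what they cost in tightness. For the VR-IWAE bound, posterior accuracy requires that annealing stop short of zero.

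We have run no numerical experiments and have not optimized the dependence of the constants on $M$, so the performance of the Gamma-max bound at moderate $N$ remains to be tested. We also leave open the optimal rate for nonmonotone objectives under $(\mathsf A_k)$ with $k<\infty$, and whether the quantitative lower bounds hold for global maximizers without any concavity.

\appendix

\section{Preliminaries on the objectives \eqref{eq:FG}}

Take $p(x)=1$. Let $G$ be a continuous concave distribution function on $[0,\infty)$ with $G(0)=0$. Assume that $G$ is strictly concave on $[0,1]$ and that $\E|\log V_1|<\infty$. These conditions hold for $G_\lambda$ and for $1-\exp(-y^{1-\alpha})$.

Apply the identity $\E\log X=\int_0^\infty(\PP(X>t)-\one_{t<1})\,\rmd t/t$ to $X=\min_iV_i/w_i$ and to $X=\min_iV_i/W_i$. With $A(t)=1-\E_PG(tW)$, we get
\begin{align}
F^G(w)&=\int_0^\infty\Big[(1-G(t))^N-\prod_i(1-G(tw_i))\Big]\frac{\rmd t}t,\label{eq:Fint}\\
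\Phi(P)&=\int_0^\infty\big[(1-G(t))^N-A(t)^N\big]\frac{\rmd t}t.\label{eq:Phiint}
\end{align}
For $G(y)=1-\exp(-y^{1-\alpha})$, Frullani's integral in \eqref{eq:Fint} recovers \eqref{eq:vr}.

\begin{lem}\label{lem:box}
Assume $(\mathsf A_k)$ and let $F=F^G$.
\begin{enumerate}
\item $F$ is a monotone objective, strictly concave in each weight. Moreover, $\ell_F\le0$ and $\ell_F$ is strictly concave on $\cQ$.
\item For $L>1$, $\ell_F$ has a maximizer $q$ on $\cQ_L=\{q:1/L\le r\le L\}$. Write $\bar\Psi(z)=\E(\Psi_{P_q}(W)|z)$. Outside a null set,
\begin{equation}\label{eq:kkt}
r(z)\le1\le r(z')\quad\Longrightarrow\quad\bar\Psi(z')\le\bar\Psi(z).
\end{equation}
\item Let $\overline r$ and $\underline r$ be the essential supremum and infimum of $r$ for this maximizer. If $\overline r/\underline r<L$, then $q$ is the unique stationary point and the maximizer of $\ell_F$ on $\cQ$.
\end{enumerate}
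\end{lem}

\begin{proof}
(i) Symmetry, monotonicity and \eqref{eq:equi} are clear from \eqref{eq:FG}. As a function of the log-weights, $F$ is convex, and it is differentiable because ties have probability zero. Hence it is $C^1$. Strict concavity in each weight follows from \eqref{eq:Fint}. Jensen's inequality gives $A(t)\ge1-G(t)$, so $\ell_F\le0$.

With $u=q/\pi$, we have $1-A(t)=\int\E\big(u\,G(t\xi/u)\,|\,z\big)\pi\,\rmd\nu$. The map $u\mapsto uG(a/u)$ is concave, and strictly concave on $u\ge a$. So $A(t)$ is convex in $q$, and for any two distinct densities the midpoint inequality is strict for all small $t$. The map $y\mapsto y^N$ is convex and strictly increasing on $[0,1]$, so \eqref{eq:Phiint} is strictly concave in $q$.

(ii) In terms of $u$, the set $\cQ_L$ is convex and weakly compact in $L^2(\pi)$. By dominated convergence, $\ell_F$ is norm continuous on it. Being concave, it is weakly upper semicontinuous and attains its maximum.

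If \eqref{eq:kkt} fails, there are sets $S\subset\{r\le1\}$ and $S'\subset\{r\ge1\}$ of positive measure with $\inf_{S'}\bar\Psi>\sup_S\bar\Psi$. Take $h=\one_{S'}/q(S')-\one_S/q(S)$. Then $(1+th)q\in\cQ_L$ for small $t>0$ and \eqref{eq:grad} is positive, which is a contradiction.

(iii) Since $\underline r\le1\le\overline r$, we have $1/L<\underline r\le\overline r<L$. All small bounded perturbations of $q$ stay in $\cQ_L$, so $q$ is stationary. Strict concavity gives the rest.
\end{proof}

\section{Proofs for Section~\ref{sec:vr}}\label{app:vr}

Take $p(x)=1$, $\beta=1-\alpha$ and $L=2M^2$. Let $q$ maximize $\ell_N^{(\alpha)}$ on $\cQ_L$, and write $f=f_{P_q}$ and $\Psi=\Psi_{P_q}$. All constants below are uniform in $\alpha\in[0,1)$.

\subsection{Expansion of $\Psi$}

Let $S=\sum_{j=2}^NW_j^\beta$ and $a_j=\E\big((N/S)^j\big)$ for $j=1,2,3$. Since $\E W^\beta\le1$, Jensen's inequality gives $a_j\ge1$. For $N\ge4$, the arithmetic-geometric mean inequality and Jensen's inequality give
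\[
\E\Big(\Big(\frac{N-1}S\Big)^j\Big)\le\big(\E W^{-\beta j/(N-1)}\big)^{N-1}\le(\E W^{-1})^{\beta j}\le(LM)^3.
\]
Thus $1\le a_j\le C$.

Put $y=w^\beta/S$ and $U=y/(1+y)$. Then $wf'(w)=N\E U$ and $w\,\partial_wU=\beta U(1-U)$, so
\[
w\Psi'(w)=N\,\E(\alpha U+\beta U^2).
\]
Define $\kappa=\alpha a_1+\beta a_2/N$, which is at least $\max(\alpha,1/N)$, and $\vartheta=\beta a_2/(N\kappa)\in(0,1]$. Since $|U-y|\le y^2$ and $|U^2-y^2|\le2y^3$,
\[
\Big|\frac{w\Psi'(w)}\kappa-(1-\vartheta)w^\beta-\vartheta w^{2\beta}\Big|\le\frac{\alpha a_2w^{2\beta}}{N\kappa}+\frac{2a_3w^{3\beta}}{N^2\kappa}\le\frac{C(1+w^3)}N.
\]
Let $B_\gamma(w)=(w^\gamma-1)/\gamma$. Integrate against $\rmd w/w$ from $1$ to $W$. The error is at most $C(1+|\log W|+W^3)/N$. Taking conditional expectations gives
\begin{equation}\label{eq:master}
\frac{\bar\Psi-\Psi(1)}\kappa=(1-\vartheta)B_\beta(r\mu_\beta)+\vartheta B_{2\beta}(r\mu_{2\beta})+O(1/N).
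\end{equation}

\subsection{Proof of Theorem~\ref{thm:vr}}

For $\gamma\in(0,2]$ we have $\mu_\gamma\in[1/M,M]$ and $\min(w,1/w)\le B_\gamma'(w)\le\max(w,1/w)$. Let $H=(1-\vartheta)B_\beta+\vartheta B_{2\beta}$. By \eqref{eq:kkt} and \eqref{eq:master}, $H(\overline r/M)\le H(\underline rM)+O(1/N)$. Hence $\overline r/\underline r\le M^2+O(1/N)<L$ for $N\ge N_0$. Lemma~\ref{lem:box} now gives existence and uniqueness, and shows that the left side of \eqref{eq:master} does not depend on $z$.

\emph{Parts (i) and (ii).} If $\alpha=0$, then $\vartheta=1$, so $r\mu_2$ is constant up to $O(1/N)$. If $\alpha>0$, then $\vartheta\le C/(N\alpha)$, so $r\mu_\beta$ is constant up to $O(1/(N\alpha))$. In both cases $\pi(1/r)=1$ identifies the constant.

\emph{Part (iii).} Let $\delta=\alpha+1/(N\alpha)$, so that $1/N\le\delta^2$. Taylor expansion in the exponent and $(\mathsf A_3)$ give
\[
\mu_\beta=1-\alpha\sh+O(\alpha^2),\qquad\E(\xi^{2\beta}|z)=1+\sv+O(\alpha).
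\]
By (ii), $r=1+O(\delta)$. Therefore $B_\beta(r\mu_\beta)=r-1-\alpha\sh+O(\delta^2)$ and $B_{2\beta}(r\mu_{2\beta})=\sv/2+O(\delta)$.

As $\E W^\beta\to1$, Chebyshev's inequality gives $S/N\to1$ in probability. The bound $a_3\le C$ provides uniform integrability, so $a_1,a_2\to1$ and $\vartheta=(1+o(1))/(N\alpha)$. By \eqref{eq:master}, the function $r-1-\alpha\sh+\sv/(2N\alpha)$ is constant up to $o(\delta)$. Finally, $q/\pi-1=-(r-1)+O(\delta^2)$ has mean zero under $\pi$, which gives (iii).

\emph{Part (iv).} Sufficiency follows from (iii). Conversely, suppose that $\TV(q_{N,\alpha_N},\pi)\to0$. If $\alpha_N\to\alpha\in(0,1]$ along a subsequence, then (ii) and the continuity of $\gamma\mapsto\mu_\gamma(z)$ force $\mu_{1-\alpha}$ to be constant. Hence $\alpha_N\to0$. If $N\alpha_N$ is bounded along a subsequence, then $\vartheta$ is bounded away from zero along it. Since $r\to1$ in $\pi$-probability, \eqref{eq:master} then forces $B_2(\mu_2)=\sv/2$ to be constant. Hence $N\alpha_N\to\infty$.

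In particular, (iii) applies to any sequence $\alpha_N$ that attains the infimum in \eqref{eq:const} to within $1/N$. With $t_N=\alpha_N\sqrt N$, it gives
\[
2\sqrt N\,\TV(q_{N,\alpha_N},\pi)=\pi\big(|\tilde\sv/(2t_N)-t_N\tilde\sh|\big)+o(t_N+1/t_N).
\]
The same formula holds for $\alpha_N=t/\sqrt N$ with $t$ fixed, which proves the upper bound in \eqref{eq:const}. Since $\tilde\sv$ and $\tilde\sh$ are nonzero, the right side diverges along any subsequence on which $t_N\to0$ or $t_N\to\infty$. So $t_N$ eventually stays in a compact subset of $(0,\infty)$, and the lower bound follows. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

Throughout, $P$ has compact support in $(0,\infty)$ and mean $m$. Define
\[
D(P)=\min_{a,b\in\mathbb R}\E_P\big|a+b\Psi_P(W)-W\big|.
\]

\subsection{Reduction to an approximation problem}

Let $\sigma$ be a function with $|\sigma|\le1$ and $\E_P\sigma(W)=0$. Put $P_\pm=(1\pm\sigma)P$, with means $m_\pm$. The \emph{split model} has $\mathsf Z=\{-,+\}$, $p(x)=m$ and $\pi(\pm)=m_\pm/(2m)$. Its noise at $\pm$ is distributed as $W/m_\pm$ under $P_\pm$. If $q$ is uniform, the weight has law $P_\pm$ given $z=\pm$, so $P_q=P$. Hence
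\begin{equation}\label{eq:split}
\text{the uniform $q$ is stationary}\iff\E_P\big(\sigma(W)\Psi_P(W)\big)=0.
\end{equation}
Call $P$ \emph{admissible} if every probability $P'\le2P$, once rescaled to have mean one, belongs to $\cK_k$. The split models of an admissible law satisfy $(\mathsf A_k)$.

\begin{lem}\label{lem:split}
Let $P$ be admissible.
\begin{enumerate}
\item Some split model has a stationary point $q$ with $\TV(q,\pi)=D(P)/(2m)$.
\item Suppose $F$ is strictly concave in each weight, and let $d<D(P)/m$. There is a three-point model satisfying $(\mathsf A_k)$ in which every stationary point has $\|r-1\|_\infty\ge d$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The Hahn--Banach theorem in $L^1(P)$ gives $\sigma$ with $|\sigma|\le1$ that is orthogonal to $1$ and $\Psi_P$ and satisfies $\E_P(\sigma(W)W)=D(P)$. Then $m_\pm=m\pm D(P)$, and \eqref{eq:split} gives the claim.

(ii) Multiply the two posterior masses of this model by $\delta\in(0,1)$. Add a point $0$ of mass $1-\delta$, whose noise is distributed as $W/m$ under $P$, and keep $p(x)=m$. All three noise laws lie in some interval $[1/B,B]$.

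Let $q$ be stationary. Since $f_{P_q}$ is strictly concave, $\Psi_{P_q}$ is strictly increasing. Stationarity then excludes $r(z)>B^2r(z')$, so $B^{-2}\le r\le B^2$. Along any sequence of stationary points with $\delta\to0$, we thus have $q(\pm)\to0$ and $r(0)\to1$. So $P_q\to P$ weakly within a fixed compact set, and $\Psi_{P_q}\to\Psi_P$ locally uniformly. Any limit point $\rho$ of $r(+)$ satisfies
\[
\E_{P_+}\Psi_P(\rho mW/m_+)=\E_P\Psi_P(W)=\E_{P_+}\Psi_P(W).
\]
Strict monotonicity gives $\rho=m_+/m=1+D(P)/m$. It remains to take $\delta$ small.
\end{proof}

Let $\cE$ be the supremum of $D(P)/(2m)$ over admissible $P$. By Lemma~\ref{lem:split}, $\Err_k(F)\ge\cE$. We prove each lower bound for $\cE$, so Proposition~\ref{prop:max} follows from the same lemma.

Given $P$, let $(a,b)$ attain $D(P)$, write $f=f_P$, and set
\[
R(w)=a+b\Psi_P(w)-w,\qquad\varrho(t)=e^{-t}R(e^t),\qquad I(t)=\int_0^t\varrho(t')\,\rmd t'.
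\]
By \eqref{eq:psi}, the derivative of $e^{-t}(a+bf(e^t))$ is $-1-\varrho(t)$. So there is a constant $\gamma$ such that, for $w=e^t$,
\begin{align}
a+bf(w)&=w\big(\gamma+1-t-I(t)\big),\label{eq:f}\\
bf'(w)&=\gamma-t-I(t)-\varrho(t).\label{eq:fprime}
\end{align}
Finally, symmetry and $\sum_iw_i\partial_iF=1$ give
\begin{equation}\label{eq:euler}
\E_P\big(Wf'(W)\big)=1.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exp}}

Every law on $[1,M]$ is admissible for $k=\infty$. Let $P_0$ be uniform on $[1,M]$, and let $(m_0,u_0)=\E_{P_0}(W,W\log W)$. Choose bounded functions $\zeta_1,\zeta_2$ whose integrals against $(1,w,w\log w)$ under $P_0$ are $(0,1,0)$ and $(0,0,1)$. For $(m,u)$ in a small closed square $\Sigma$ centered at $(m_0,u_0)$,
\[
P_{m,u}=\big(1+(m-m_0)\zeta_1+(u-u_0)\zeta_2\big)P_0
\]
is a probability with $P_{m,u}\ge P_0/2$, $\E W=m$ and $\E(W\log W)=u$. The function $\varphi(m,u)=\Phi(P_{m,u})$ is a polynomial of total degree at most $N$. With $f=f_{P_{m,u}}$, its partial derivatives on $\Sigma$ are
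\[
\partial_m\varphi=\int f\zeta_1\,\rmd P_0,\qquad\partial_u\varphi=\int f\zeta_2\,\rmd P_0.
\]
Define the polynomial
\[
Q=m\,\partial_m\varphi+(m+u)\,\partial_u\varphi-1,\qquad\text{so that }Q(0,0)=-1.
\]

\emph{Part (i).} Suppose that $\pi$ is stationary in every two-point model satisfying $(\mathsf A_\infty)$. Fix $P=P_{m,u}$. If $\sigma$ is orthogonal to $1$ and $w$, the split model has a uniform posterior, so $\sigma$ is orthogonal to $\Psi_P$ by \eqref{eq:split}. Hence $\Psi_P(w)=a'+b'w$ on $[1,M]$ for some $a',b'$. Solving \eqref{eq:psi} gives $f(w)=a'+c'w-b'w\log w$ there, for some $c'$. Thus $\partial_m\varphi=c'$ and $\partial_u\varphi=-b'$, and \eqref{eq:euler} reads $c'm-b'(m+u)=1$. So $Q$ vanishes on $\Sigma$, and hence identically. This contradicts $Q(0,0)=-1$.

\emph{Part (ii).} For $P=P_{m,u}$ we have $\E_P|R|\le2M\cE$. Since $P\ge P_0/2$, it follows that $|I|\le C\cE$ on $[0,\log M]$. Integrate \eqref{eq:f} against $\zeta_1P_0$ and $\zeta_2P_0$, and insert \eqref{eq:fprime} into \eqref{eq:euler}. This gives
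\[
b\,\partial_m\varphi=\gamma+1+O(\cE),\qquad b\,\partial_u\varphi=-1+O(\cE),\qquad b=\gamma m-u+O(\cE).
\]
Hence $bQ=O(\cE)$. We may assume that $\cE$ is below a small constant, since otherwise there is nothing to prove. Then $|b\,\partial_u\varphi|\ge1/2$, and
\begin{equation}\label{eq:Qsmall}
|Q|\le C\cE\,|\partial_u\varphi|\quad\text{on }\Sigma.
\end{equation}

Let $\|\cdot\|$ be the sum of the absolute values of the coefficients of a polynomial. For $j\ge1$, the homogeneous parts of degree $j$ satisfy $Q_j=(j+m\partial_u)\varphi_j$. On homogeneous polynomials of degree $j$, the operator $m\partial_u/j$ has norm at most one and its $(j+1)$th power is zero. The finite Neumann series gives $\|\varphi_j\|\le\frac{j+1}j\|Q_j\|$. Therefore $\|\partial_u\varphi\|\le2N\|Q\|$.

Every polynomial $S$ of degree at most $N$ satisfies $C^{-N}\|S\|\le\sup_\Sigma|S|\le C^N\|S\|$. The upper bound is clear. For the lower bound, interpolate on an equispaced $(N+1)\times(N+1)$ grid in $\Sigma$. The $j$th univariate Lagrange polynomial has norm at most $(CN)^N/(j!(N-j)!)\le(2eC)^N$, which suffices.

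Together with \eqref{eq:Qsmall}, these bounds give $\|Q\|\le e^{CN}\cE\|Q\|$. Since $Q\ne0$, we conclude that $\cE\ge e^{-CN}$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

Fix $\eta\in(0,1/2]$ with $e^{k\eta}+4\eta/(k-1)\le M$. For $T\ge7$, to be chosen later, put $\epsilon=\eta e^{-(k-1)T}$. Let $P_0$ have density
\[
w^{-2}\big(\omega\one_{[1,e^\eta]}(w)+\epsilon\one_{[1,e^T]}(w)\big),
\]
where $\omega$ makes the total mass one. Then $1/2\le\omega\le1/(1-e^{-\eta})$.

Let $P$ be a probability with $P_0/2\le P\le2P_0$. Under any probability $P'\le4P_0$, we have $W\ge1$ and $\E W^k\le e^{k\eta}+4\eta/(k-1)\le M$. Its mean lies in $[1,M]$, so its rescaling belongs to $\cK_k$. Thus $P$ is admissible and $\E_P|R|\le2M\cE$. Set $\Lambda=\int_0^T|\varrho|$. Since $|R(w)|w^{-2}\rmd w=|\varrho(t)|\,\rmd t$,
\begin{equation}\label{eq:Lam}
\omega\int_0^\eta|\varrho|+\epsilon\Lambda\le4M\cE.
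\end{equation}

We need two further inequalities. By \eqref{eq:fprime}, for $0<\tau\le T$,
\[
\int_0^\tau|bf'(e^t)|\,\rmd t\le\tau(|\gamma|+\tau)+(\tau+1)\Lambda.
\]
By \eqref{eq:euler} and $P\le2P_0$, we have $|b|\le2\omega\int_0^\eta|bf'(e^t)|\,\rmd t+2\epsilon\int_0^T|bf'(e^t)|\,\rmd t$. As $\epsilon(T+1)^2$ is bounded, there is $C_1\ge1$ independent of $T$ with
\begin{equation}\label{eq:b}
|b|\le C_1(|\gamma|+1+\Lambda).
\end{equation}
Next, monotonicity gives $0\le f'(w)\le N/w$. Integrating \eqref{eq:fprime} over $[j,j+1]$ yields, for every real $j\in[0,T-1]$,
\begin{equation}\label{eq:window}
|\gamma-j-\tfrac12|\le2\Lambda+|b|Ne^{-j}.
\end{equation}

\emph{Part (i).} Take $P=P_0$ and $e^T=5e^7C_1N\log N$. For $N\ge N_0$ we have $7\le T\le2\log N$. Suppose that $\Lambda\le1$, and put $y=|\gamma-T+\frac72|+1$. For one of $j=T-1$ and $j=T-7$, the left side of \eqref{eq:window} equals $y+2$. Hence $y\le|b|Ne^{7-T}$. By \eqref{eq:b}, $|b|\le C_1(y+T)\le2C_1yT$. It follows that $e^T\le4e^7C_1N\log N$, which is a contradiction. So $\Lambda>1$, and \eqref{eq:Lam} gives $\cE\ge\epsilon/(4M)\ge c(N\log N)^{1-k}$.

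\emph{Part (ii).} Take $e^T=2eC_1N$, so that $T\ge7$ for $N\ge N_0$. With $j=T-1$, \eqref{eq:window} gives $|\gamma|\le T+2\Lambda+|b|/(2C_1)$. By \eqref{eq:b},
\begin{equation}\label{eq:b2}
|b|\le C(\log N+\Lambda).
\end{equation}

We now choose $P$ so that $|b|$ is large. In $L^2([1,e^\eta],w^{-2}\rmd w)$, let $\zeta$ be the component of $w\log w$ orthogonal to $1$ and $w$. Scale it so that $\sup|\zeta|=1/2$, and extend it by zero. Under $P_0$, it is orthogonal to $1$ and $w$, and $\int\zeta(w)\,w\log w\,\rmd P_0\ge c$.

The laws $P_s=(1+s\zeta)P_0$, $s\in[0,1]$, are admissible and have the same mean. By \eqref{eq:equi}, $|\Phi(P_1)-\Phi(P_0)|\le2\Delta$. The mean value theorem gives $s$ such that $P=P_s$ satisfies $|\int f_P\,\zeta\,\rmd P_0|\le2\Delta$.

For this $P$, \eqref{eq:Lam} gives $|I|\le8M\cE$ on $[0,\eta]$. Integrating \eqref{eq:f} against $\zeta P_0$ then yields $2\Delta|b|\ge c-C\cE$. So either $\cE$ exceeds a positive constant and we are done, or $|b|\ge c/\Delta$. In the second case, \eqref{eq:b2} gives $\Lambda\ge c/\Delta$ as soon as $\Delta\log N$ is small enough. By \eqref{eq:Lam}, $\cE\ge\epsilon\Lambda/(4M)\ge cN^{1-k}/\Delta$. \qed

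\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

Take $p(x)=1$ and $G=G_\lambda$, and recall that $A(t)=1-\E G(tW)$.

\subsection{An integral estimate}

\begin{lem}\label{lem:int}
Suppose $\E W=1$ and $\E W^{-1}\le B$. Let $a\ge1$, $N\ge4$ and $n\in[N/4,N]$. With constants depending only on $(a,B)$,
\[
\int_0^\infty A^n\,\rmd t\ge\frac1{16N_\lambda},\qquad\int_0^\infty t^{a-1}A^n\,\rmd t\le CN_\lambda^{-a},\qquad\int_{t_0}^\infty t^{a-1}A^n\,\rmd t\le Ce^{-ct_0N}
\]
for all $t_0\in(0,1]$. Moreover, $A\le e^{-c_0G}$ with $c_0=1/(1+B)$.
\end{lem}

\begin{proof}
Since $N_\lambda\le N^2$, we have $G(1/N_\lambda)\le2/N$. For $t\le1/N_\lambda$, Jensen's inequality then gives $A(t)^n\ge(1-2/N)^N\ge1/16$. This proves the first bound.

By concavity, $G(tW)\ge\min(W,1)G(t)$, and $\E\min(W,1)\ge1/\E\max(1/W,1)\ge c_0$. So $A\le e^{-c_0G}$. Also $A(t)\le\PP(tW<1)\le\min(1,B/t)$. For $t\ge t_0$ we have $G(t)\ge t_0$, and therefore
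\[
A(t)^n\le e^{-c_0t_0(n-a-1)}\min(1,B/t)^{a+1}\qquad\text{if }n\ge a+1.
\]
This proves the third bound. For $t\le N^{-1/2}$ we have $G(t)\ge tN_\lambda/(2N)$, so $A(t)^n\le e^{-c_0tN_\lambda/8}$. Together with the third bound at $t_0=N^{-1/2}$, this proves the second.
\end{proof}

The two upper bounds in Lemma~\ref{lem:int} are asserted, and used, only for $N\ge4(a+1)$, which ensures $n\ge a+1$.

For $N\ge2$, \eqref{eq:Fint} shows that $f_P(w)$ equals $N\int_0^\infty G(tw)A(t)^{N-1}\rmd t/t$ up to an additive constant. The bound $0\le yG'(y)\le G(y)$ justifies differentiating under the integral. Up to the same constant,
\begin{equation}\label{eq:Psilam}
\Psi_P(w)=N\int_0^\infty\chi(tw)A(t)^{N-1}\frac{\rmd t}t,\qquad\chi(y)=G(y)-yG'(y)=\begin{cases}\lambda y,&y<1,\\1,&y>1.\end{cases}
\end{equation}
Note that
\begin{equation}\label{eq:chi}
|\chi(y)-\lambda y|\le y\one_{y\ge1}.
\end{equation}
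Write $J_a=\int_0^\infty t^{a-1}A(t)^{N-1}\rmd t$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Part (i) is Lemma~\ref{lem:box}(i).

\emph{Part (ii).} Let $q$ maximize $\ell_{F_\lambda}$ on $\cQ_2$. Then $\E W^{-1}\le2M$, so Lemma~\ref{lem:int} applies. If $k<\infty$, then $\E(W^k|z)\le2^kM$. By \eqref{eq:Psilam}, \eqref{eq:chi} and $y\one_{y\ge1}\le y^k$,
\[
\Big|\frac{\bar\Psi(z)}{N\lambda J_1}-r(z)\Big|\le\frac{2^kMJ_k}{\lambda J_1}\le\frac\varepsilon2,
\]
provided the constant in $\varepsilon$ is large enough. If $k=\infty$, then $W\le2M$. The left side is then at most
\[
\frac2{\lambda J_1}\int_{1/(2M)}^\infty A^{N-1}\,\rmd t\le C\lambda^{-1}N^2e^{-cN},
\]
which is again at most $\varepsilon/2$ after adjusting $c$ and $N_0$.

In both cases, \eqref{eq:kkt} gives $\overline r-\underline r\le\varepsilon$. Since $\underline r\le1\le\overline r$, we get $\|r-1\|_\infty\le\varepsilon$. If $\varepsilon\le1/4$, then $\overline r/\underline r<2$, and Lemma~\ref{lem:box}(iii) concludes.

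\emph{Part (iii).} Let $P\in\cK_k$. For all $y>0$ we have $G(y)\ge y-\lambda y\log y-y^k$. For $t\le1$, this gives
\[
0\le G(t)-\E G(tW)\le\lambda t\,\E(W\log W)+Mt^k.
\]
The same inequality holds for $t>1$, since the right side then exceeds one. Also $0\le\E(W\log W)\le C$. By \eqref{eq:Phiint} and Lemma~\ref{lem:int},
\begin{align*}
0\le-\Phi(P)&\le N\int_0^\infty A(t)^{N-1}\big(G(t)-\E G(tW)\big)\frac{\rmd t}t\\
&\le CN(\lambda J_1+J_k)\le C\Big(\frac\lambda{1+\lambda\log N}+N^{1-k}\Big).\tag*{\qed}
\end{align*}

\subsection{Proof of Proposition~\ref{prop:snr}}

Here $\lambda=1$, so $\chi(y)=\min(y,1)$ and $N_1=N(1+\log N)$. Constants may depend on the law of $(W,s)$. The $d_i$ are invariant under a common rescaling of the weights, so we may take $p(x)=1$, and $d_i=c_N$ when all weights are equal. By independence and \eqref{eq:Psilam}, $\E\hat g_N=\E(s\Psi_P(W))$ with $P=P_{q_\phi}$. This proves unbiasedness. Equivalently, $\E\hat g_N=NJ_1\,\E(s\min(W,\tau))$, where $1/\tau$ is independent of $(W,s)$ and has density $A^{N-1}/J_1$.

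Now let $N$ be large. We have $\E(sW)=\pi(s)$, and $\E(|s|W^2)<\infty$ by the Cauchy--Schwarz inequality. By \eqref{eq:chi},
\[
\E\hat g_N=NJ_1\pi(s)+O(NJ_2).
\]
Lemma~\ref{lem:int} then gives $|\E\hat g_N|\ge cN/N_1$.

For the variance, let $d_i'$ be $d_i$ with the factor $j=1$ removed, and put $g'=\sum_{i\ge2}s_i(d_i'-c_N)$. This variable does not depend on the first sample. As $\hat g_N$ is symmetric, the Efron--Stein inequality \citep[Theorem~3.1]{BLM13} gives $\V(\hat g_N)\le N\|\hat g_N-g'\|_2^2$.

We have $\|1-G(tW)\|_2\le A(t)^{1/2}$ and $G(tw)\le(1+w)G(t)$. By Minkowski's inequality and independence,
\begin{align*}
\|s_1d_1\|_2&\le\|sW\|_2\int_0^\infty A^{(N-1)/2}\,\rmd t\le\frac C{N_1},\\
\|s_i(d_i'-d_i)\|_2&\le\|sW\|_2\,\|1+W\|_2\int_0^\infty GA^{(N-2)/2}\,\rmd t\le\frac C{NN_1},\qquad i\ge2.
\end{align*}
The last step uses $GA^{(N-4)/4}\le Ge^{-c_0(N-4)G/4}\le C/N$ and Lemma~\ref{lem:int} with $n=N/4$. The same lemma with $W\equiv1$ gives $c_N\le C/N_1$. Summing these bounds, $\|\hat g_N-g'\|_2\le C/N_1$. Thus $\V(\hat g_N)\le CN/N_1^2$, and the SNR is at least $c\sqrt N$. \qed

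\end{document}
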